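# How slowly can a σ-modification vanish? Sharp leakage thresholds for asymptotic regulation at relative degree one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vanishing σ-modification recovers asymptotic convergence by making the leakage integrable, but such a leakage cannot erase an overestimated gain. We determine how far integrability can be relaxed for a one-gain adaptive regulator, with or without a performance barrier. The plants are disturbance-free and minimum phase, with relative degree one and known control direction. For the class of linear plants of arbitrary order, all leakages below a vanishing envelope $\bar\sigma$ give convergence from almost every initial state if and only if $\int_t^{2t}\bar\sigma\to0$. In contrast, for each $c>0$, a leakage $\sigma\sim c/t$ makes some second-order plant burst forever from almost every initial state. Integrability becomes necessary again if convergence is required from every initial state, or if a smooth sector-bounded nonlinearity is admitted.

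## 1 Introduction

Leakage is a basic tool of robust adaptive control. The σ-modification of Ioannou & Kokotović (1984) keeps estimates bounded and removes gain accumulated in a transient, at the price of a residual error (Karafyllis & Krstic 2024). With constant leakage, this error can take the form of recurrent bursts even without disturbances (Hsu & Costa 1987). The resulting dynamics of high-gain regulators were studied by Mareels et al. (1999), and Polderman & Mareels (2002) proposed a data-driven remedy. Bursting under insufficient excitation is treated by Anderson (1985) and Tsakalis (1997).

Another remedy is to let the leakage vanish. Li (2022) uses an integrable leakage for asymptotic tracking. Golestani et al. (2026) combine such a leakage with a barrier Lyapunov function and a performance function that freezes at a prescribed time. Integrability allows Barbalat's lemma to be applied. However, it also means that the fraction $\exp(-\int_t^\infty\sigma)$ of the gain present at time $t$ is kept forever. One would prefer a leakage that tends to zero slowly enough to forget.

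Such a leakage pushes the gain toward instability. Moreau, Sontag & Arcak (2002) showed that time-invariant adaptation can tune simple systems to a stability boundary. On the other hand, a slowly drifting parameter can pass well beyond a boundary before the instability becomes visible (Neishtadt 1987). Limit gains without leakage were analysed by Townley (1996) and Krstić (1996). To our knowledge, the decay rate that separates convergence from perpetual bursting has not been identified.

This paper identifies it for a one-gain regulator on disturbance-free minimum-phase plants of relative degree one. The regulator has the barrier and the vanishing leakage of Golestani et al., without their filters and smoothing. There are three contributions.

1. For linear plants and almost every initial state, the exact condition on a leakage envelope is $\int_t^{2t}\bar\sigma\to0$ (Theorem 1). This admits non-integrable leakages such as $1/(t\log t)$, which drive the gain to zero or to a marginally stable value.
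2. No leakage $\sigma\sim c/t$ with $c>0$ works for all linear plants. On a suitable second-order plant, almost every solution has infinitely many bursts of a fixed minimum size (Theorem 2).
3. Every non-integrable leakage fails at some initial state of one fixed linear plant, and at almost every initial state with positive output of one fixed nonlinear plant (Theorem 3). With time-varying parameters, it also fails for the first-order version of the controller of Golestani et al. (Proposition 1).

Section 2 states the problem and Section 3 proves the results. Section 4 gives two examples, and Section 5 concludes.

## 2 Problem Formulation

### 2.1 System dynamics

Consider the plant
$$\dot\xi=Q\xi+b_1y,\qquad \dot y=a(y)y+b_2^\top\xi+gu,\tag{1}$$
with scalar input $u$, scalar output $y$ and unmeasured dynamics $\xi\in\mathbb R^m$, $m\ge0$. Write $x=(\xi,y)$. The order and all plant data are unknown to the controller.

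**Assumption 1.** $Q$ is Hurwitz, $g>0$, and $a$ is smooth and bounded.

This assumption applies to (1) throughout. The plant is called *linear* if $a$ is constant.

**Definition 1.** A *leakage* is a bounded, piecewise continuous function $\sigma\ge0$ with $\sigma(t)\to0$. We write $S(t)=\int_0^t\sigma$.

Fix a positive $C^1$ performance function $\rho$ with $\rho(t)=\rho_T$ for $t\ge T$. The controller is
$$u=-ky,\qquad \dot k=h-\sigma(t)k,\qquad h=\lambda y^2,\qquad \lambda=\frac1{1-y^2/\rho^2}.\tag{2}$$
We also allow $\rho\equiv\infty$. Then $\lambda=1$, and (2) is the regulator of Byrnes & Willems (1984) with leakage.

Initial states range over $\{|y(0)|<\rho(0),\ k(0)>0\}$, and "almost every" refers to Lebesgue measure on this set. Flow maps are diffeomorphisms onto their images, so null sets at a later time correspond to null sets of initial states. The letters $C$ and $c$ denote positive constants that may change from line to line.

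From (2),
$$ke^{S}\text{ is nondecreasing},\qquad \int_s^th=k(t)-k(s)+\int_s^t\sigma k.\tag{3}$$
Let $W=\frac{\rho^2}2\log\lambda$ be the barrier function of Tee, Ge & Tay (2009), with $W=y^2/2$ if $\rho\equiv\infty$. Then
$$y^2\le2W\le h,\qquad \partial_yW=\lambda y,\qquad |\partial_tW|\le Ch.$$
The first lemma is the standard Lyapunov analysis.

**Lemma 1.** For every leakage, solutions of (1)–(2) exist for all $t\ge0$ and satisfy $|y|<\rho$. The signals $x,k,h$ are bounded, uniformly over compact sets of initial states. Moreover:

1. If $S(\infty)<\infty$, then $\int_0^\infty h<\infty$.
2. If $\int_0^\infty h<\infty$, then $x\to0$. If also $S(\infty)=\infty$, then $k\to0$.

**Proof.** If $\rho$ is finite, $y$ and hence $\xi$ are bounded on the maximal interval of existence, and $\lambda=1+h/\rho^2$. Thus, for finite or infinite $\rho$,
$$\lambda|y||b_2^\top\xi|\le\tfrac12|\xi|^2+Ch.$$
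Let $PQ+Q^\top P=-2I$ and $U=W+\xi^\top P\xi$. For large $K$,
$$\dot U\le-|\xi|^2-h-g(k-K)h.\tag{4}$$
Since $\sigma$ is bounded, $V=U+g(k-K)^2/2$ satisfies
$$\dot V\le-cU-g\sigma k(k-K)\le-\sigma\,(c'V-gK^2/2)$$
for some $c'>0$. So $V$ is bounded, which gives the bounds and global existence.

Item 1 follows from (3). In item 2, Barbalat's lemma gives $y\to0$, and hence $\xi\to0$. By (3), $k$ converges and $\int_0^\infty\sigma k<\infty$, so the limit is zero when $S(\infty)=\infty$. ∎

### 2.2 Control Objective

By Lemma 1, every leakage gives bounded signals and the accuracy $|y|<\rho_T$ from time $T$ on. Every integrable leakage also gives $x\to0$. We ask which non-integrable leakages still give $x\to0$, and what then happens to $k$.

For a linear plant, $\dot x=A(k)x$ with
$$A(k)=\begin{bmatrix}Q&b_1\\ b_2^\top&a-gk\end{bmatrix}.$$
Call a gain *stabilizing*, *marginal* or *destabilizing* if the spectral abscissa of $A(k)$ is negative, zero or positive, respectively. Large gains are stabilizing by (4).

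There are only finitely many marginal gains. Indeed, the product $\prod_{i,j}(s_i+s_j)$ over the eigenvalues of $A(k)$ is a polynomial in $k$ that vanishes at marginal gains but not at large ones.

## 3 Main results

### 3.1 Two properties of the linear closed loop

Write $k_-=\liminf k$ and $k_+=\limsup k$. We first show that recurrent bursts require destabilizing gains. Multiple imaginary eigenvalues are allowed.

**Lemma 2.** Consider a linear plant and any leakage. If $(k_-,k_+)$ contains no destabilizing gain, then $x\to0$ and $k$ converges. If also $S(\infty)=\infty$, the limit is not a positive stabilizing gain.

**Proof.** *Step 1: a limiting solution.* Suppose $|y(t_j)|\ge c$ along $t_j\to\infty$. By Lemma 1 and Arzelà–Ascoli, a subsequence of the time shifts converges to a bounded solution on $\mathbb R$ of the loop with $\sigma=0$ and $\rho=\rho_T$. In Steps 1–3, $(x,k)$ denotes this solution.

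We have $y(0)\ne0$, so $x$ never vanishes. The gain is nondecreasing, with values in $[k_-,k_+]$. Put $k_*=k(-\infty)$ and $\kappa=k-k_*$. Boundedness gives $\xi(t)=\int_{-\infty}^te^{Q(t-s)}b_1y(s)\,ds$, so Young's inequality yields
$$0<J(t):=\int_{-\infty}^t|x|^2\le C\int_{-\infty}^ty^2\le C\kappa(t).\tag{5}$$
Hence $k_*<k_+$, and $k_*+\kappa$ is not destabilizing for any small $\kappa\ge0$.

*Step 2: a gain-dependent energy.* We have
$$\det(sI-A(k_*+\kappa))=\det(sI-A(k_*))+\kappa g\det(sI-Q),$$
and the last determinant has no imaginary zero. An imaginary eigenvalue $i\omega$ of multiplicity $n$ therefore splits as $i\omega+(\gamma\kappa)^{1/n}(1+o(1))$, where $\gamma\ne0$ and all $n$th roots occur. For $n\ge3$, one branch would enter the open right half-plane. So $n\le2$.

By analytic perturbation theory (Kato 1976, Ch. II), a complex similarity that is analytic near $\kappa=0$ makes $A(k_*+\kappa)$ block diagonal. There is one Hurwitz block, and one block for each imaginary eigenvalue of $A(k_*)$.

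The discriminant of a $2\times2$ block has a simple zero at $\kappa=0$. The block is therefore not scalar there, since otherwise its discriminant would be $O(\kappa^2)$. A cyclic vector brings it analytically to the form
$$\mu(\kappa)I+\begin{bmatrix}0&1\\ \Delta(\kappa)&0\end{bmatrix},\qquad\Delta(0)=0\ne\Delta'(0).$$

In the new coordinates $\zeta$, let $F$ be the sum of a fixed Lyapunov form on the Hurwitz block, $|\zeta|^2$ on each scalar block, and $|\zeta_1|^2+|\zeta_2|^2/|\Delta|$ on each $2\times2$ block. The last expression is the mean squared modulus of the modal coordinates $\zeta_1\pm\zeta_2/\sqrt\Delta$. Thus $F$ does not increase when $\kappa>0$ is small and frozen. Also
$$c|x|^2\le F\le C|x|^2/\kappa .$$

*Step 3: a contradiction.* The weights $1/|\Delta|$ decrease as $\kappa$ increases. The moving coordinates add a term $O(\dot\kappa|\zeta|)$ to $\dot\zeta$. Hence, for all sufficiently negative times,
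$$\dot F\le C\kappa^{-1/2}\dot\kappa\,F.$$
Since $\kappa^{-1/2}$ is integrable at zero, $F$ stays bounded away from zero as $t\to-\infty$. With (5), this gives $\dot J=|x|^2\ge c\kappa\ge c'J$, so $J(t)\le Ce^{c't}$ as $t\to-\infty$.

However, $A(k(t))\to A(k_*)$, and $A(k_*)-\epsilon I$ is Hurwitz for every $\epsilon>0$. A Lyapunov form for this matrix gives $|x(t)|\ge c_\epsilon e^{\epsilon t}$ as $t\to-\infty$. Taking $2\epsilon<c'$ gives a contradiction. So the original solution has $y\to0$, and hence $x\to0$.

*Step 4: the gain.* If $k_-<k_+$, then $(k_-,k_+)$ contains a stabilizing gain. It thus contains a compact interval $I$ of positive length on which one quadratic form has derivative at most $-|x|^2$. Each upward crossing of $I$ requires $|I|\le\int h\le C\sup|x|^2$, with the integral and supremum taken over the crossing. This is impossible at late times, so $k$ converges.

If the limit is stabilizing, $x$ decays exponentially. Lemma 1 then gives $k\to0$ when $S(\infty)=\infty$. ∎

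The next lemma is a finite-time version of the invariant-manifold argument used without leakage (Krstić 1996; Townley 1996).

**Lemma 3.** Consider a linear plant and a destabilizing gain $k_0\ge0$. There are an open ball $N$ centred at $(0,k_0)$, a vector $v\ne0$ and constants $\gamma,C>0$ with the following property. If two solutions stay in $N$ on $[s,t]$, $s\ge T$, and differ at time $s$ by $(rv,0)$, then
$$|r|\le Ce^{-\gamma(t-s)}.$$
Consequently, the states at time $s$ whose solutions stay in $N$ on $[s,t]$ form a set of measure at most $Ce^{-\gamma(t-s)}$.

**Proof.** Choose $\gamma>0$ below the spectral abscissa so that $A_\gamma=A(k_0)-\gamma I$ has no imaginary eigenvalue. Splitting $A_\gamma$ into its stable and unstable parts gives a symmetric $H$ with $A_\gamma^\top H+HA_\gamma\ge I$, and a vector $v$ with $v^\top Hv=1$.

In a ball of radius $\delta$, the difference $(X,Y)$ of the two solutions satisfies
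$$\dot X=A(k_0)X+O(\delta)(|X|+|Y|),\qquad\dot Y=-\sigma Y+O(\delta)|X|.$$
For $\Omega=X^\top HX-Y^2$ and small $\delta$,
$$\dot\Omega-2\gamma\Omega\ge|X|^2+2\gamma Y^2-O(\delta)(|X|^2+Y^2)\ge0.$$
Hence $r^2e^{2\gamma(t-s)}\le\Omega(t)\le C$. Fubini's theorem along lines parallel to $(v,0)$ gives the measure bound. ∎

### 3.2 The exact threshold for linear plants

**Theorem 1.** For a leakage $\bar\sigma$, the following are equivalent.

- (a) $\int_t^{2t}\bar\sigma\to0$ as $t\to\infty$.
- (b) For every leakage $\sigma\le\bar\sigma$ and every linear plant (1), controller (2) gives $x\to0$ from almost every initial state.

When they hold, for each such leakage and plant and for almost every initial state, $k$ converges to a gain that is not destabilizing. If $\sigma$ is not integrable, this gain is zero or marginal.

**Proof.** Steps 1 and 2 assume (a), and Step 3 proves the converse.

*Step 1: the gain descends slowly.* Call $k_0$ a *resting value* of a solution if $k\to k_0$ uniformly on intervals $[s_j,t_j]$ with $s_j\to\infty$ and $t_j/s_j\to\infty$. If $k$ converges, its limit is a resting value.

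Every $k_0\in(k_-,k_+)$ is also a resting value. For small $\epsilon$, there are arbitrarily late intervals $[s,t]$ on which $k$ passes from $k_0+\epsilon$ to $k_0-\epsilon$ while staying between them. By (3),
$$S(t)-S(s)\ge\log\frac{k_0+\epsilon}{k_0-\epsilon}.$$
By (a), $S(Ls)-S(s)\to0$ for each fixed $L>1$. So $t/s\to\infty$ along these intervals, and a diagonal choice with $\epsilon\to0$ proves the claim.

On unit subintervals of $[s_j,t_j]$, (3) gives $\int y^2\to0$ uniformly. Since $y$ is Lipschitz, $y\to0$ uniformly on $[s_j,t_j]$. Therefore $(x,k)\to(0,k_0)$ uniformly on $[2s_j,t_j]$.

*Step 2: almost no solution rests at a destabilizing gain.* Cover the points $(0,k_0)$, with $k_0\ge0$ destabilizing, by countably many balls from Lemma 3. Fix one ball $N$ and an integer $R$.

For integers $j\ge T$, let $E_j$ be the set of initial states whose solutions have $\sup k\le R$ and stay in $N$ on $[j,Lj]$. By Liouville's formula, the Jacobian of the time-$j$ flow map on $E_j$ is
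$$\exp\int_0^j\big(\operatorname{tr}A(k)-\sigma\big)\ge e^{-C_Rj}.$$
Lemma 3 gives
$$\operatorname{meas}E_j\le Ce^{C_Rj-\gamma(L-1)j},$$
which is summable for large $L$. By the Borel–Cantelli lemma, almost every initial state lies in only finitely many $E_j$.

Take the union over $N$ and $R$. By Step 1, almost every solution has no destabilizing resting value. Lemma 2 now gives (b) and the statements about $k$.

*Step 3: necessity.* If (a) fails, there are $c_0>0$ and arbitrarily large $t$ with
$$\int_t^{5t/4}\bar\sigma\ge c_0.\tag{6}$$
Take the plant $\dot y=\theta y+u$ with $(\theta-1)/(\theta+1)=e^{-c_0}$. Put $\kappa=k-\theta$ and $E=(2W+\kappa^2)^{1/2}$.

While $\sigma=0$ and $t\ge T$, $E$ is constant. If such a pause continues forever and $y\ne0$, then $\kappa$ increases to $E$. By Dini's theorem, this convergence is uniform on compact sets.

Set $\sigma=0$ on $[0,T]$. Near $(y,k)=(0,\theta+1)$, choose a closed ball $\mathcal B$ of initial states with $y\ne0$ and $|E(T)-1|\le0.1$.

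Suppose $\sigma$ is defined up to a time $s\ge T$, with $|E(s)-1|\le0.1$ on $\mathcal B$. Keep $\sigma=0$ until a large time $t$ satisfying (6). Uniformly on $\mathcal B$,
$$\kappa(t)=E(s)+o(1),\qquad|y(t)|\le e^{-0.8t}.$$
Now use $\sigma=\bar\sigma$ until the time $t'\le5t/4$ at which its integral from $t$ reaches $c_0$. On $[t,t']$, (3) gives $\kappa\ge-1.2$. Hence $|y|\le e^{-t/2}$ there, and $\int_t^{t'}h=o(1)$. It follows that
$$\kappa(t')=-1+e^{-c_0}(E(s)-1)+o(1).$$
For large $t$, we get $|E(t')-1|\le0.1$ on $\mathcal B$, so the construction can be repeated.

In every subsequent pause, $\kappa$ crosses zero, and at that moment $2W\ge0.81$. Thus $y\not\to0$ throughout $\mathcal B$, and (b) fails. ∎

**Remark 1.** The time scale in (a) has a simple interpretation. By time $t$, an unstable mode can have become exponentially small in $t$, so it may need a further time proportional to $t$ to reappear. Condition (a) says that the gain loses almost nothing during this delay.

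### 3.3 Perpetual bursting at the rate $c/t$

Step 3 above used an intermittent leakage. We now show that a smooth, monotone decay $c/t$ fails too. Consider
$$\dot\xi=-\xi+y,\qquad\dot y=(\theta+\tfrac12)y-\tfrac12\xi+u.\tag{7}$$
With $\kappa=k-\theta$ and $d=y-\xi$, the loop is
$$\dot y=d/2-\kappa y,\qquad \dot d=-d/2-\kappa y.$$
Its characteristic polynomial is $s^2+(\kappa+\frac12)s+\kappa$. Gains with $\kappa>0$ are stabilizing, and gains with $\kappa<0$ are destabilizing.

The forms $V_\pm=\frac12(y+d)^2\pm d^2$ satisfy
$$\dot V_+=-2\kappa(1-2\kappa)y^2-(d+2\kappa y)^2,\qquad\dot V_-=-2\kappa y^2+d^2.\tag{8}$$
For $y\ne0$, the variables $q=\log|y|$ and $w=d/y$ satisfy
$$\dot q=\tfrac12w-\kappa,\qquad\dot w=-\tfrac12w(1+w)-\kappa(1-w).\tag{9}$$

**Theorem 2.** There is $\delta>0$, depending only on $\rho_T$, with the following property. If $\theta>2$ and the leakage satisfies
$$(\theta-2)\limsup_{t\to\infty}\frac{S(t)}{\log t}>1,\tag{10}$$
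then almost every solution of (7), (2) has $\limsup|y|\ge\delta$.

**Proof.** Let $\eta=10^{-4}$, and take $\delta\le\min\{1,\rho_T/2\}$ small. Consider a solution with $x\ne0$ and $\limsup|y|<\delta$. Eventually $|y|<\delta$ and $|d|<2\delta$.

*Step 1: localization.* By (8), on any late time interval with $\eta/8\le|\kappa|\le\eta/4$, we have $\int h\le C\delta^2/\eta$, where $C$ is absolute. Choose $\delta$ so that this is below $\eta/8$. Then neither of these two bands is crossed upward at late times. So eventually one of the following holds forever:
$$\kappa\ge\eta/8,\qquad\kappa\le-\eta/8,\qquad|\kappa|\le\eta/4.$$
The first case contradicts Lemma 2. In the second, (8) gives $\int h<\infty$, so $(x,k)\to(0,0)$ by Lemma 1. By Lemma 3 with $k_0=0$, this happens only on a null set.

In the third case, (9) shows that $|w|\le\eta$ is invariant. A solution that never enters this cone has $\frac{\mathrm d}{\mathrm dt}|d|\le-|d|/4$ and $|y|\le|d|/\eta$. This gives $\int h<\infty$ and $k\to0$, a contradiction.

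It remains to treat solutions that eventually stay in the convex set
$$\mathcal C=\{(q,w,\kappa):\ q\le\log\delta,\ |w|\le\eta,\ |\kappa|\le\eta\}.$$
Fix the sign of $y$, an integer $R$, and an integer $t_0\ge T$ after which $\sigma\le\eta$. On a plane $w+2\kappa=\text{const}$, let $\mathcal Z$ be the set of states at time $t_0$ with $q\ge-R$ whose solutions stay in $\mathcal C$. By Fubini's theorem, it suffices to show that $\mathcal Z$ has zero area.

We parametrize the plane by $(q,\kappa)$, and let $\Pi_t$ map its points to $(q(t),\kappa(t))$.

*Step 2: $\Pi_t$ is injective on $\mathcal Z$.* The Jacobian matrix of the vector field is
$$\begin{bmatrix}0&1/2&-1\\0&-\mu&-\nu\\p&0&-\sigma\end{bmatrix},\qquad\mu=\tfrac12+w-\kappa,\quad\nu=1-w,\quad p=2\lambda h.\tag{11}$$
For small $\delta$, on $\mathcal C$ we have $|\mu-\frac12|\le2\eta$, $|\nu-1|\le\eta$ and $0<p\le\eta$.

By convexity, the difference $(\tilde q,\tilde w,\tilde\kappa)$ of two solutions obeys a linear system of the form (11), with the same bounds on its entries. Put $X=\tilde q/100$, $Y=\tilde\kappa$ and $Z=\tilde w+2\tilde\kappa$. Then
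$$\dot X=\frac{Z/2-2Y}{100},\qquad\dot Y=100pX-\sigma Y,$$
$$\dot Z=200pX+(2\mu-\nu-2\sigma)Y-\mu Z.$$
This matrix differs from $\operatorname{diag}(0,0,-\frac12)$ by at most $0.02$ in each entry. So $\Omega=X^2+Y^2-Z^2$ satisfies
$$\dot\Omega+\tfrac12\Omega\ge(\tfrac12-0.12)(X^2+Y^2+Z^2)\ge0.$$
Two distinct points of $\mathcal Z$ start with $Z=0$ and $\Omega>0$. Hence $\Omega$ stays positive, and $(X,Y)$ never vanishes.

*Step 3: $\Pi_t$ expands area.* We use the equations for second-order minors (see Muldowney 1990). Take the variational solutions that start at $(1,0,0)$ and $(0,-2,1)$. Denote their minors in the coordinate pairs $(q,\kappa)$, $(q,w)$ and $(w,\kappa)$ by $D$, $-\alpha D$ and $\beta D$.

Then $D$ is the Jacobian of $\Pi_t$, and $(D,\alpha,\beta)=(1,2,0)$ at $t_0$. From (11),
$$\dot D=(\tfrac12\beta-\sigma)D,$$
$$\dot\alpha=\nu-\beta-(\mu-\sigma+\tfrac12\beta)\alpha,\qquad\dot\beta=p\alpha-(\mu+\tfrac12\beta)\beta.$$
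This field points inward on each side of the rectangle $1\le\alpha\le3$, $0\le\beta\le0.1$. Inside it, $\dot\beta\ge2h-\beta$, so $\int_{t_0}^t\beta\ge2\int_{t_0}^th-0.1$. By (3),
$$\int_{t_0}^th\ge(\theta-1)(S(t)-S(t_0))-2\eta.$$
Therefore
$$\log D(t)\ge(\theta-2)(S(t)-S(t_0))-1.$$

*Step 4: the available area is too small.* Since $|\dot q|\le1$ on $\mathcal C$, the set $\Pi_t(\mathcal Z)$ lies in $[-R-t,0]\times[-\eta,\eta]$. Steps 2 and 3 and the change of variables formula give
$$\operatorname{area}\mathcal Z\le C(R+t)e^{-(\theta-2)S(t)}.$$
By (10), the right side has lower limit zero. ∎

**Corollary 1.** Suppose a leakage satisfies $t\sigma(t)\to\ell\in[0,\infty]$. Then (2) regulates every linear plant (1) from almost every initial state if and only if $\ell=0$.

**Proof.** Use Theorem 1 if $\ell=0$, and Theorem 2 with $\theta>2+1/\ell$ otherwise. ∎

### 3.4 When integrability is necessary

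Theorem 1 permits a null set of exceptions and assumes linearity. Removing either restriction brings the threshold back to integrability, which is sufficient by Lemma 1.

**Theorem 3.** Let $\sigma$ be any non-integrable leakage in (2).

1. For plant (7) with $\theta=6$, some solution has $y\not\to0$.
2. Let $0<\delta<\min\{1,\rho_T\}$, $\Lambda=(1-\delta^2/\rho_T^2)^{-1}$ and $B=12+2\Lambda$. For the plant
$$\dot y=y+By\sin y+u,\tag{12}$$
almost every initial state with $y(0)>0$ gives $\limsup y\ge\delta$.

**Proof of 1.** Let $\mathcal W$ be the set of initial states for which $(x,k)\to(0,0)$. It contains all states with $x(0)=0$. We prove the following claim.

> Every neighbourhood of a point $z_0\in\mathcal W$ contains points of $\mathcal W$ whose solutions have $W>1$ at some time, and this time can be made arbitrarily large.

By continuous dependence, the claim yields nested closed balls centred in $\mathcal W$ such that every solution from the $j$th ball has $W>1$ at some time beyond $j$. A point in their intersection proves item 1.

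*Step 1: a cone.* Let $\Gamma=\{(y,d)\ne0:\ y(y+2d)\ge0\}$, and suppose $\kappa<1/12$. On the boundary of $\Gamma$, the derivative of $y(y+2d)$ is $d^2-3\kappa y^2>0$. So solutions in $\Gamma$ move into its interior and stay there while $\kappa<1/12$.

Outside $\Gamma$, we have $yd\le0$ and $|y|\le2|d|$, which gives $\frac{\mathrm d}{\mathrm dt}|d|\le-|d|/3$. This has the following consequence.

(∗) Suppose that at some time after $T$, $|x|\le\epsilon$ with $\epsilon$ small, and $\kappa\le1/20$. Until the solution enters $\Gamma$, we have $|x|\le C\epsilon$, the gain rises by at most $C\epsilon^2$, and $\kappa<1/12$. If it never enters $\Gamma$, it converges to $(0,0)$ by Lemma 1.

Take $N$ and $v$ from Lemma 3 with $k_0=0$. Choose $t_0\ge T$ so large that $e^{-t_0}<1/48$ and, from $t_0$ on:

- the solution from $z_0$ is very close to $(0,0)$;
- $\sigma k\le1$ for all solutions starting near $z_0$.

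For $0<r\le r_0$, with $r_0$ small, let $z_r$ be the initial state whose solution differs from that of $z_0$ by $(rv,0)$ at time $t_0$.

*Step 2: every $z_r$ bursts.* By Lemma 3, its solution cannot stay in $N$ forever. By (∗), it enters $\Gamma$ with $k\le1$, that is, with $\kappa\le-5$.

In $\Gamma$ we have $\dot W\ge-(\kappa+\frac14)h$. While $\kappa\le-\frac14$, both $W$ and $W+\frac12(\kappa+\frac14)^2$ are therefore nondecreasing. Since $W>0$ inside $\Gamma$ and $\sigma\to0$, the gain reaches $\kappa=-\frac14$. At that moment $W>11$ and $w\ge-\frac12$.

Consider the next quarter of a time unit, for as long as $\kappa\le1$. By (9), $\dot w\ge-2$ when $w\in[-1,0]$, so $w\ge-1$. Hence $\dot W\ge-\frac32h$. By (3), $\int h\le\frac32$ over this period. Thus $W>8$ and $h>16$ throughout, so the period must end early, with $\kappa=1$.

Let $\tau_1(r)$ be this time. It is the first time after $t_0$ at which $\kappa=1$, and $\dot\kappa>15$ there. So $\tau_1$ is continuous. By continuous dependence, $\tau_1\to\infty$ as $r\to0$.

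*Step 3: the gain descends while the state rotates.* By Lemma 2, $\liminf\kappa\le0$. Hence there is a unique $\tau_2(r)>\tau_1(r)$ with
$$\min_{[\tau_1,\tau_2]}\kappa+e^{-\tau_2}=\tfrac1{24}.$$
The left side is strictly decreasing in $\tau_2$, so $\tau_2$ is continuous in $r$. Also $\kappa>1/48$ on $[\tau_1,\tau_2]$.

Let $s<\tau_2$ be the first time after $\tau_1$ with $\kappa=1/24$. During $[\tau_1,s]$, $\kappa$ passes down through $[\frac12,1]$, and then through $[\frac1{24},\frac14]$ in a passage ending at $s$. Since $\dot k\ge-\sigma k$, both durations tend to infinity as $r\to0$.

During the first passage, the form
$$y\dot d-d\dot y=-\big(\kappa y^2+(\tfrac12-\kappa)yd+\tfrac12d^2\big)$$
is uniformly negative definite. So $(y,d)$ turns clockwise through an angle that tends to infinity as $r\to0$. For every $\kappa$, the line $y=0$ is crossed only clockwise, so the angle can never regain more than $\pi$.

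During the second passage, $V_+$ decays exponentially, so $x(s)\to0$ as $r\to0$. On $[s,\tau_2]$, (8) gives $\dot V_+\le-y^2/48$ for as long as $\kappa\le1/4$. Thus $x$ and $\int h$ remain $o(1)$ on all of $[s,\tau_2]$. For small $r_0$, (∗) therefore applies at $\tau_2$.

*Step 4: some $z_r$ lies in $\mathcal W$.* Suppose not. By (∗), each solution has a first time $\tau_3\ge\tau_2$ at which it lies in $\Gamma$, and $\kappa<1/12$ on $[\tau_2,\tau_3]$.

Lift the polar angle of $(y,d)$ continuously in $(t,r)$. At $t_0$ it is bounded in $r$. The cone $\Gamma$ lifts to disjoint closed intervals; let $n(r)$ index the one reached at $\tau_3$.

Slightly after $\tau_3$, the angle is interior to that interval, and $\kappa<1/12$ has held since $\tau_2$. Both properties persist under small changes of $r$. By the invariance in Step 1, $n$ is locally constant, and hence constant on $(0,r_0]$. But Step 3 gives $|n(r)|\to\infty$ as $r\to0$, a contradiction.

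Since $r_0$ can be arbitrarily small, the claim follows.

**Proof of 2.** The output stays positive. Fix integers $t_0\ge T$ and $R$. Let $\mathcal Z$ be the set of states at time $t_0$ whose solutions satisfy $0<y\le\delta$ and $k\le R$ from then on. It suffices to show that $\mathcal Z$ is null.

Along these solutions, $\cos y\ge\frac12$ and $h\le\Lambda y^2$. Let $f=\dot y/y=1+B\sin y-k$. Whenever $f>y$,
$$\frac{\mathrm d}{\mathrm dt}(f-y)\ge(B\cos y-1)yf-\Lambda y^2\ge0.$$
So $f>y$ at one time would force exponential growth of $y$. Hence $f\le y$ always, which gives $\dot y\le y^2$ and $k\ge1$. By (3),
$$S(t)-S(t_0)\le R+\Lambda\int_{t_0}^ty^2.\tag{13}$$
In particular, $\int y^2=\infty$.

In the coordinates $(\log y,k)$, Liouville's formula and (13) show that the flow from $t_0$ to $t$ has Jacobian
$$\exp\int_{t_0}^t(By\cos y-\sigma)\ge e^{-R}\exp\Big(6\int_{t_0}^ty\Big).$$
Integrating $(1/y)'\ge-1$ backward gives
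$$\int_{t_0}^{t_0+j}y\ge\log\big(1+j\,y(t_0+j)\big).$$
On the part of $\mathcal Z$ where $y(t_0+j)\ge j^{-2/3}$, the Jacobian is therefore at least $e^{-R}j^2$. The image of this part has area at most $R\log j$. So the part itself has area at most $Re^Rj^{-2}\log j$.

By Borel–Cantelli, almost every point of $\mathcal Z$ has $y(t_0+j)<j^{-2/3}$ for all large $j$. Since $\dot y\le y$, this gives $\int y^2<\infty$, which holds at no point of $\mathcal Z$. Hence $\mathcal Z$ is null. ∎

**Remark 2.** Neither plant in Theorem 3 depends on $\sigma$. If $\rho_T\le1$, then $\delta$ can be arbitrarily close to $\rho_T$. In that case no non-integrable leakage guarantees, over the class (1), an ultimate bound smaller than the barrier itself.

With time-varying parameters, necessity is elementary, and it covers the control law of Golestani et al. as well.

**Proposition 1.** Consider $\dot y=\theta_1(t)y+\theta_2(t)+u$ with a controller that satisfies, for $t\ge T$ and $|y|\le\delta_0$,
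$$yu\le0,\qquad|u|\le M(|y|+k),\qquad0\le\dot k+\sigma k\le M|y|.\tag{14}$$
If the leakage $\sigma$ is not integrable, there are piecewise constant parameters with $|\theta_i|\le1$ for which the solution with $y(T)=k(T)=0$ has $y\not\to0$.

**Proof.** Choose $0<\delta<\min\{\delta_0,1/4\}$ with $M(2+M)\delta\le1/2$, and alternate two modes.

With $(\theta_1,\theta_2)=(-1,0)$, $|y|$ decreases exponentially, so $k\to0$. Keep this mode for at least one time unit, and until $k\le\delta$.

Then use $(0,1)$. For one time unit, as long as $|y|\le\delta$, we have $k\le(1+M)\delta$, and so $\dot y\ge1/2$. Thus $y$ reaches $\delta$. At that moment, return to the first mode. ∎

**Remark 3.** Take the first-order law of Golestani et al. (2026) with zero reference, regressor $(y,1)^\top$ and no unmodeled dynamics. Set $k=\hat\vartheta_1$ and $\sigma=2\iota_{\vartheta_1}\sigma_2$ in their notation. Their smoothed sign functions have modulus at most one, so (14) holds with $\delta_0=\rho_T/2$ for every positive smoothing function $\varepsilon(t)$. Zero initial data and zero parameters on $[0,T]$ give $y(T)=k(T)=0$. Hence the integrability in their Definition 2 cannot be weakened to any non-integrable decay.

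## 4 Examples

Both examples are consequences of the theorems and involve no numerical computation. They use the leakages
$$\sigma_\alpha(t)=\frac1{(t+2)\log^\alpha(t+2)},\qquad\alpha\ge0.$$

**Example 1.** Let $\dot y=\theta y+u$ with $\theta>0$. For $\alpha>1$, (3) shows that the limit gain is at least $k(0)e^{-S(\infty)}$, so it can be arbitrarily large.

For $\alpha=1$, Theorem 1 gives $y\to0$ and $k\to\theta$ from almost every initial state. The initial gain is forgotten completely. The price is slow convergence, since (3) gives $\int_0^ty^2\sim\theta\log\log t$.

**Example 2.** The single plant (7) with $\theta=6$ shows all three regimes. In each, the signals are bounded and $|y|<\rho$.

| Leakage | Initial states with $y\to0$ | Reason |
|---|---|---|
| $\alpha>1$ | all | Lemma 1 |
| $0<\alpha\le1$ | almost all (with $k\to6$), but not all | Theorems 1 and 3 |
| $\alpha=0$ | almost none | Theorem 2 |

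## 5 Conclusion

For the regulator (2), integrability of the leakage can be relaxed when the plants (1) are linear and a null set of initial states may be ignored. The exact envelope condition is then $\int_t^{2t}\bar\sigma\to0$, which allows convergence together with forgetting. If either restriction is removed, integrability is necessary and sufficient.

Two questions remain open. For a single irregular leakage, rather than all leakages below an envelope, there is a gap between the sufficient condition $\int_t^{2t}\sigma\to0$ and the necessary condition $S(t)=o(\log t)$ from Theorem 2. We also do not know whether Theorem 1 extends to recursive designs with several adaptive gains.

## References

Anderson, B. D. O. (1985). Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21, 247–258.

Byrnes, C. I. & Willems, J. C. (1984). Adaptive stabilization of multivariable linear systems. *Proc. 23rd IEEE CDC*, 1574–1577.

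Golestani, M., Song, Y., Liu, W., Duan, G. & Kong, H. (2026). Practical prescribed-time prescribed performance control with asymptotic convergence – A vanishing σ-modification approach. arXiv:2601.14882.

Hsu, L. & Costa, R. R. (1987). Bursting phenomena in continuous-time adaptive systems with a σ-modification. *IEEE Trans. Automat. Control* 32, 84–86.

Ioannou, P. A. & Kokotović, P. V. (1984). Instability analysis and improvement of robustness of adaptive control. *Automatica* 20, 583–594.

Karafyllis, I. & Krstic, M. (2024). Global stability notions to enhance the rigor and robustness of adaptive control. arXiv:2410.16691.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd edn. Springer.

Krstić, M. (1996). Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers. *IEEE Trans. Automat. Control* 41, 817–829.

Li, Y.-X. (2022). Command filter adaptive asymptotic tracking of uncertain nonlinear systems with time-varying parameters and disturbances. *IEEE Trans. Automat. Control* 67, 2973–2980.

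Mareels, I., van Gils, S., Polderman, J. W. & Ilchmann, A. (1999). Asymptotic dynamics in adaptive gain control. In *Advances in Control: Highlights of ECC'99*. Springer.

Moreau, L., Sontag, E. & Arcak, M. (2002). Automated tuning of bifurcations via feedback. arXiv:math/0208167.

Muldowney, J. S. (1990). Compound matrices and ordinary differential equations. *Rocky Mountain J. Math.* 20, 857–872.

Neishtadt, A. I. (1987). Persistence of stability loss for dynamical bifurcations I. *Differential Equations* 23, 1385–1391.

Polderman, J. W. & Mareels, I. (2002). Two scale high gain adaptive control. *Proc. MTNS*.

Tee, K. P., Ge, S. S. & Tay, E. H. (2009). Barrier Lyapunov functions for the control of output-constrained nonlinear systems. *Automatica* 45, 918–927.

Townley, S. (1996). Topological aspects of universal adaptive stabilization. *SIAM J. Control Optim.* 34, 1044–1070.

Tsakalis, K. S. (1997). Bursting scenaria in adaptive algorithms: performance limitations and some remedies. *Kybernetika* 33, 17–40.
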